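# Post-selection inference with data-dependent thresholds: a sharp square-root law for false coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection-adjusted confidence sets for independent Gaussian means are exact when the threshold is fixed in advance. For thresholds chosen from the data, Woody, Padilla and Scott proposed truncating at the largest unselected magnitude, and left the validity of this device open. We show that it loses conditional coverage. After Benjamini–Hochberg selection at level 0.2 under the global null, nominal 90% sets cover with probability below 80%. The false coverage rate, however, obeys bounds that are free of the dimension. As the nominal error α tends to zero, its worst case over dimensions, means, spending functions and all rules for thresholding the magnitudes is asymptotic to (πα/2)^{1/2}. The worst case is asymptotic to α log(1/α) over simple rules, and is at most 14α/9 for Benjamini–Hochberg. We also give an empirical Bayes version that controls the false coverage rate under every such rule. When the n means are drawn from any prior supported within O((log n)^{1/2}) of zero, the average length of its k reported sets exceeds the fixed-threshold oracle length by at most O_p(k^{-1/2} log n), uniformly in k.

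## 1 Introduction

This paper determines how much of the coverage guarantee of selection-adjusted confidence sets survives when the data choose the threshold. We observe independent $Y_i\sim N(\theta_i,1)$ for $i=1,\dots,n$, report the $K$ observations of largest magnitude, and attach a confidence set to each of their means. The number $K$ may come from a multiple testing procedure, from a fitted sparse prior, or from inspecting a plot.

For a fixed threshold, exact inference follows from the truncated Gaussian likelihood (Weinstein et al., 2013; Fithian et al., 2014). Woody et al. (2022), building on Pratt (1963) and Yu and Hoff (2018), choose among the exact sets those that are shortest on average under an estimated prior. They call the method saFAB, for selection-adjusted "frequentist assisted by Bayes". After selection by the procedure of Benjamini and Hochberg (1995), hereafter BH, they treat the largest unselected magnitude as a fixed threshold. This needs no knowledge of how $K$ was chosen, and it works well in their simulation. Its analysis under data-dependent thresholding is the first open question of their paper.

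Earlier theory covers two extremes. If the rule is known, one can condition on it. Reid et al. (2017) show that the correct truncation point is the largest unselected magnitude for fixed $K$, and the final critical value for BH. If the selection is arbitrary, one can still control the false coverage rate (FCR). Benjamini and Yekutieli (2005) do so with marginal intervals at error level about $\alpha K/(n\log n)$, and Xu et al. (2024) with e-value intervals at level $\alpha K/n$. These methods allow dependence and arbitrary subsets, but their intervals widen without bound as $n/K$ grows.

For false discoveries, there are also bounds that hold along the whole path of top-$k$ lists (Katsevich and Ramdas, 2020; Meah et al., 2023), and a dimension-free bound $\alpha+\alpha\log(1/\alpha)$ for a broad class of testing rules (Su, 2018). Those arguments do not carry over directly. A null hypothesis stays null as the list grows, whereas every selection-adjusted set is recomputed when the threshold moves.

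We address three questions: (i) whether conditional coverage can be had without knowing the rule; (ii) how large the FCR of saFAB can be; and (iii) what it costs to control the FCR under every threshold rule. In §2 we show that saFAB fails (i), and that any method achieving it gives very long sets for strong signals. Our main result, in §3, answers (ii) with a sharp constant. In §4 we show that the cost in (iii) vanishes for long lists.

## 2 Selection-adjusted sets with a random threshold

### 2.1 Lists and spending functions

Write $X_i=|Y_i|$, with order statistics $X_{(1)}>\dots>X_{(n)}$ and $X_{(n+1)}=0$. Let $r_i$ be the rank of unit $i$. The list of length $k$ is $I_k=\{i:r_i\le k\}$, and its threshold is $T_k=X_{(k+1)}$.

For $Y\sim N(\vartheta,1)$, put $G(t;\vartheta)=\Pr(|Y|>t)$, and let $F_t(\cdot\,;\vartheta)$ be the distribution function of $Y$ given $|Y|>t$. We write $z_a=\Phi^{-1}(1-a)$, and $|C|$ for the Lebesgue measure of a set $C$.

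The saFAB set for unit $i\in I_k$ is

$$
C_{ik}=\{\vartheta:\ \alpha w_{ik}(\vartheta)\le F_{T_k}(Y_i;\vartheta)\le 1-\alpha+\alpha w_{ik}(\vartheta)\}. \tag{1}
$$

The spending function $w_{ik}$ takes values in $[0,1]$ and is jointly measurable in $\vartheta$ and the data. We call it *held out* if it depends on the data only through $Y_{-i}=(Y_j)_{j\ne i}$.

On $\{i\in I_k\}$, both $I_k$ and $T_k$ are functions of $Y_{-i}$. The held-out class therefore contains the equal-tailed choice $w=1/2$, the optimal choice for any fixed prior, and the cross-fitted choices of Woody et al.

A *threshold rule* is any measurable $K=K(Y)\in\{0,\dots,n\}$, and it selects the units in $I_K$. With $V_0=0$, define

$$
V_k=\#\{i\in I_k:\theta_i\notin C_{ik}\},\qquad \mathrm{FCR}=E\{V_K/\max(K,1)\}.
$$

Let $\mathcal F_k$ be generated by $I_k$ and $(Y_j)_{j\notin I_k}$, so that $\mathcal F_n\subset\dots\subset\mathcal F_0$. The following fact underlies the fixed-$k$ intervals of Reid et al. (2017).

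**Lemma 1.** *Given $\mathcal F_k$, the variables $U_{ik}=F_{T_k}(Y_i;\theta_i)$, $i\in I_k$, are independent and uniform on $(0,1)$.*

*Proof.* Fix a set $I$ of size $k$ and condition on $(Y_j)_{j\notin I}$. The event $\{I_k=I\}$ is then the product event that $X_i>\max_{j\notin I}X_j$ for every $i\in I$. Given this event, the $Y_i$ with $i\in I$ are independent with distribution functions $F_{T_k}(\cdot\,;\theta_i)$. ∎

### 2.2 Toy example

Let $p_i=2\Phi(-X_i)$, with order statistics $p_{(1)}<\dots<p_{(n)}$ and $p_{(n+1)}=1$. The BH rule at level $q\in(0,1)$ is $K=\max\{k\le n:p_{(k)}\le qk/n\}$, where the maximum of the empty set is zero.

**Proposition 1.** *Let $\theta=0$ and $n\ge2$, and select by BH at level $q$. For any held-out spending functions,*

$$
\Pr(\theta_1\notin C_{1K}\mid 1\in I_K)\ \ge\ (1-q)^2\,\frac{\alpha}{q}\,\{1-e^{-q/(2\alpha)}\}.
$$

*If $w_{1k}(0)=1/2$ for all $k$, then $e^{-q/(2\alpha)}$ may be replaced by $e^{-q/\alpha}$.*

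*Proof.* See Appendix C.

Woody et al. use $q=0.2$ and $\alpha=0.1$. At these levels the conditional coverage is below 0.80 for every $n\geq 2$, however the prior is estimated from the held-out data. The choice $w(0)=1/2$ is optimal under every symmetric prior. With it, the coverage is below 0.73, and it tends to zero as $q\to0$.

### 2.3 Conditional coverage requires knowledge of the rule

When $q$ is known, the defect is easily repaired. Let $K_i$ be the BH count after setting $p_i=0$. Unit $i$ is selected exactly when $p_i\le qK_i/n$, and then $K=K_i$. Truncating at $z_{qK/(2n)}$, as Reid et al. do, therefore gives exact conditional coverage with any held-out spending function.

Our first theorem concerns repairs that use only the data and the list.

**Theorem 1.** *Fix $n$ and $q_0\in(0,1)$. Let $D(Y,k)$ be any jointly measurable confidence set for $\theta_1$ that depends only on the data and the list length. Suppose that, for BH at every level $q<q_0$ and every $\theta=(\vartheta,0,\dots,0)$ with $\vartheta\ge1$,*

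$$
\Pr\{\vartheta\in D(Y,K)\mid 1\in I_K\}\ge1-\alpha .
$$

*Then, under $\theta=(\mu,0,\dots,0)$,*

$$
\liminf_{\mu\to\infty}\ \mu^{-1}E\bigl\{|D(Y,1)|\,\mathbf 1(r_1=1)\bigr\}\ge1-\alpha .
$$

*Proof.* See Appendix C.

The set for an isolated strong signal must thus cover most of the range between zero and the signal. The reason is that the signal's observation is distributed like a mixture of weaker signals selected at higher thresholds.

Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025) prove that expected lengths are infinite under known one-sided truncation. Here the truncation is two-sided, and the loss comes from not knowing the rule. Chen and Andrews (2023) find a loss of a similar kind in adaptive experiments.

## 3 The false coverage rate

### 3.1 Main result

Theorem 1 leads us to the FCR as the criterion when the rule is unknown. The worst rule has FCR equal to $E(\max_kV_k/k)$. Define

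$$
\Psi(\alpha)=\sum_{k=1}^\infty\frac{1-(1-\alpha)^{k(k+1)/2}}{k(k+1)} .
$$

**Theorem 2.**

*(a) There is an absolute constant $C$ such that, for all $\alpha\le1/2$, all $n$, all $\theta\in\mathbb R^n$ and all spending functions, held out or not,*

$$
E\Bigl(\max_{1\le k\le n}V_k/k\Bigr)\le\Psi(\alpha)+C\alpha\log(1/\alpha).
$$

*(b) Fix $\alpha\in(0,1)$, $M>0$ and $w_0\in(0,1]$. Suppose that $\theta_i=M$ and $w_{ik}(M)\ge w_0$ for all $i$ and $k$. Then there are threshold rules for which*

$$
\liminf_{n\to\infty}\mathrm{FCR}\ge\Psi(\alpha w_0).
$$

*(c) As $\alpha\to0$, the supremum of the FCR over $n$, $\theta$, held-out spending functions and threshold rules is*

$$
\Psi(\alpha)+O\{\alpha\log(1/\alpha)\}=\{1+o(1)\}(\pi\alpha/2)^{1/2}.
$$

*Proof.* See Appendix A.

The case $w_0=1$ arises for saFAB itself. Suppose the estimated prior is supported on $(-\infty,M]$ and is not a point mass at $M$. This is so for predictive recursion on a grid whose right endpoint is $M$. The ratio of the estimated marginal density to $\phi(y-M)$ is then strictly decreasing, and the Neyman–Pearson lemma gives $w(M)=1$.

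Since $\Psi(0.1)=0.356$ to three places, nominal 90% saFAB sets can have FCR above 35%. For equal-tailed 90% sets, part (b) gives $\Psi(0.05)=0.259$.

The square root has a short explanation. A set that shrinks towards zero can miss when its observation lies just above the threshold. At list length $k$ this has probability up to about $k\alpha$, and each new $k$ offers a fresh chance. The first such miss can therefore come at $k\asymp\alpha^{-1/2}$, where one miss is a fraction of order $\alpha^{1/2}$. Part (a) shows that unequal means, longer lists and data-dependent spending add nothing to the leading term.

By part (c), a constant nominal level $a=\{2/\pi+o(1)\}\alpha^2$ is the largest that keeps the FCR at most $\alpha$ uniformly over these procedures. This correction does not involve $n$.

For instance, if $y\ge t+z_{a/4}$, the equal-tailed set at level $a$ and threshold $t$ lies inside $y\pm z_{a/4}$. This follows from

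$$
1-F_t(y;\vartheta)=\Phi(\vartheta-y)/G(t;\vartheta)\qquad(y>t), \tag{2}
$$

because $F_t$ decreases in $\vartheta$, and $1/2<G(t;\vartheta)\le1$ for $\vartheta\ge t$. Observations well above the threshold thus receive intervals of bounded length under every threshold rule. The marginal corrections in §1 give lengths of order at least $\{\log(n/K)\}^{1/2}$.

### 3.2 Simple rules and the Benjamini–Hochberg rule

Following Benjamini and Yekutieli (2005), call a rule *simple* if, for each $i$ and $Y_{-i}$, it takes one value $K_i=K_i(Y_{-i})$ over all $Y_i$ for which $i$ is selected. Put $K_i=0$ if there is no such $Y_i$. Every step-up rule $K=\max\{k:X_{(k)}\ge c_k\}$ with $c_1\ge\dots\ge c_n$ is simple.

**Theorem 3.** *Suppose the spending functions are held out.*

*(a) As $\alpha\to0$, the supremum of the FCR over $n$, $\theta$, spending functions and simple rules is $\{1+o(1)\}\alpha\log(1/\alpha)$. The same holds over step-up rules.*

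*(b) For BH, and for all $\alpha,q\in(0,1)$, $n$ and $\theta$,*

$$
\mathrm{FCR}\le\alpha\,\min\Bigl\{\frac{14}{9},\ 1+e\,E\Bigl(\frac{1}{K+1}\Bigr)\Bigr\}.
$$

*If $q\ge\alpha$, the supremum of the FCR over $n$ and $\theta$ is at least $(3-q)\alpha/2$ for equal-tailed sets.*

*Proof.* See Appendix B.

Part (b) reconciles Proposition 1 with the simulation of Woody et al. When BH reliably selects about a hundred units, the bound is about $1.03\alpha$. The FCR can be substantially inflated only when short lists are likely, as with very sparse signals.

## 4 An empirical Bayes procedure for every threshold

### 4.1 Constructing the sets

The correction in §3.1 is wasteful for long lists, so we let the level depend on $k$. Fix $\varepsilon\in(0,\alpha)$ and put

$$
\ell_k=\log\frac{k(k+1)}{\varepsilon},\qquad
\alpha_k=\max\Bigl[e^{-\ell_k},\ \bigl\{(\alpha-\varepsilon)^{1/2}-(\ell_k/k)^{1/2}\bigr\}_+^2\Bigr].
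$$

Split $I_k$ into two halves by assigning its indices alternately, in increasing order of index. Define the acceptance intervals

$$
A_w(\vartheta)=\{y:\ \alpha_kw\le F_{T_k}(y;\vartheta)\le1-\alpha_k+\alpha_kw\}.
$$

For $i$ in one half, let $w_{ik}(\vartheta)$ minimize the number of observations from the other half that fall in $A_w(\vartheta)$. The minimizers form a relatively open subset of $[0,1]$. We take the first minimizer in a fixed enumeration of the rationals in $[0,1]$ that begins with $1/2$. Finally, define $C_{ik}$ by (1) with $\alpha_k$ in place of $\alpha$.

This is two-fold saFAB, with the empirical distribution of the selected observations as the estimated marginal.

### 4.2 Coverage and efficiency

For a prior $\Pi$, let $M_t$ be the marginal law of $Y$ given $|Y|>t$. Let $L^\star(\Pi,t)$ be the infimum of the expected length under $M_t$, over all confidence sets with coverage at least $1-\alpha$ under every $F_t(\cdot\,;\vartheta)$. This is the length of the saFAB oracle under joint selection, which knows $\Pi$ and has its threshold fixed in advance.

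**Theorem 4.** *The sets of §4.1 have the following properties.*

*(a) For all $n$ and $\theta\in\mathbb R^n$, $E(\max_kV_k/k)\le\alpha$. Hence $\mathrm{FCR}\le\alpha$ under every threshold rule.*

*(b) Let the $\theta_i$ be independent draws from any prior $\Pi$. With probability at least $1-\varepsilon$, simultaneously for $k=1,\dots,n$,*

$$
\frac1k\sum_{i\in I_k}|C_{ik}|\le L^\star(\Pi,T_k)+2\bigl\{X_{(1)}+(2\ell_k)^{1/2}\bigr\}\Bigl\{\frac{\varepsilon}{\alpha}+15\Bigl(\frac{\ell_k}{\alpha k}\Bigr)^{1/2}\Bigr\}.
$$

*Proof.* See Appendix D.

Fix $\alpha$ and take $\varepsilon=\alpha/n$. Let the prior vary with $n$, with support within $O\{(\log n)^{1/2}\}$ of zero. The excess length is then at most $O_p(k^{-1/2}\log n)$, uniformly in $k$.

The prior may be arbitrarily sparse, and the threshold may diverge. Once $K/(\log n)^2\to\infty$, estimating the prior and choosing the threshold after seeing the data together add only $o_p(1)$ to the oracle length.

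## 5 Discussion

Truncating at the largest unselected magnitude does not preserve conditional coverage. It does keep the FCR bounded independently of the dimension, and a change of level restores FCR control.

We leave three questions open. First, the sharp constant in Theorem 3(b) lies between $3/2$ and $14/9$. Second, the lower bound in Theorem 2 is for sets of the form (1) and a deliberately unfavourable rule. Other exact fixed-$k$ procedures may have a smaller worst case. Third, the constants in Theorem 4 are conservative, and we do not claim that its rate is optimal. Its benchmark is the conditionally valid oracle, and sets required only to control the FCR may be shorter.

All of our results assume independent observations.

## Appendix A. Proof of the main result

### A.1 Upper bound

Let $W_k=\#\{i\in I_k:U_{ik}\notin[\alpha,1-\alpha]\}$. Whatever the spending functions, $V_k\le W_k$. By Lemma 1, $W_k\sim\mathrm{Bin}(k,2\alpha)$. Let $\tau=\min\{k\le n:W_k\ge1\}$, with $\tau=\infty$ if there is no such $k$.

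*Step 1: the first possible miss.* Put $Q_{ik}=1-U_{ik}$ if $Y_i>0$, and $Q_{ik}=U_{ik}$ if $Y_i<0$. Then $W_k$ counts the units of $I_k$ with $Q_{ik}\notin[\alpha,1-\alpha]$. By (2) and its mirror image,

$$
Q_{ik}=\Phi\{\operatorname{sign}(Y_i)(\theta_i-Y_i)\}\big/G(T_k;\theta_i),
$$

which is nonincreasing in $k\ge r_i$.

Let $B_k$ be the event that the unit $i$ of rank $k$ has $Q_{ik}>1-\alpha$, and put $B_k=\emptyset$ for $k>n$. This event involves only the observations of rank $k$ and $k+1$, so $B_k\in\mathcal F_{k-1}$.

Condition on $\mathcal F_k$, take $i\in I_k$, and put $s=F_{T_k}(0;\theta_i)$. Almost surely, $Q_{ik}>1-\alpha$ holds exactly when $s<U_{ik}<\alpha$ or $1-\alpha<U_{ik}<s$. At most one of these ranges is nonempty, so the probability is at most $\alpha$. Lemma 1 then gives $\Pr(B_k^c\mid\mathcal F_k)\ge(1-\alpha)^k$. Conditioning in turn on $\mathcal F_1,\mathcal F_2,\dots$ yields

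$$
\Pr(B_1^c\cap\dots\cap B_k^c)\ge(1-\alpha)^{k(k+1)/2}.
$$

Suppose $\tau\le k$. Then $Q_{ij}\notin[\alpha,1-\alpha]$ for some $j\le k\wedge n$ and $i\in I_j$. If $Q_{ij}>1-\alpha$, monotonicity shows that $B_{r_i}$ occurs. If $Q_{ij}<\alpha$, it shows that $W_{k\wedge n}\ge1$, which has probability at most $2\alpha k$. Hence

$$
\Pr(\tau\le k)\le1-(1-\alpha)^{k(k+1)/2}+2\alpha k. \tag{3}
$$

*Step 2: its contribution.* Put $m=\lceil\{\alpha^{-1}\log(1/\alpha)\}^{1/2}\rceil$. By enlarging $C$, we may assume that $\alpha\le1/e$ and $2e\alpha m\le1/2$. The terms of $\Psi(\alpha)$ with $k\ge m$ sum to at least $(1-e^{-\alpha m^2/2})/m$. So (3) gives

$$
E\Bigl(\frac1{\tau\wedge m}\Bigr)=\frac1m+\sum_{k<m}\frac{\Pr(\tau\le k)}{k(k+1)}
\le\Psi(\alpha)+\frac{e^{-\alpha m^2/2}}{m}+2\alpha\log m. \tag{4}
$$

The middle term on the right is at most $\alpha$, and the last is $O\{\alpha\log(1/\alpha)\}$.

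*Step 3: further misses.* Let $j_k=\max(2,\lceil k/m\rceil)$. For integers $v\ge0$ and $j\ge1$ we have $v\le j-1+\binom vj$. If $k\le m$ and $W_k\ge1$, then $(j_k-1)/k=1/k\le1/\tau$. If $k>m$, then $(j_k-1)/k\le1/m$. Therefore

$$
\max_k\frac{W_k}{k}\le\frac1{\tau\wedge m}+\sum_{k=1}^n\frac1k\binom{W_k}{j_k}.
$$

Now $E\binom{W_k}{j}\le(2\alpha k)^j/j!$, and $j_k=j$ implies $k\le jm$. The expectation of the sum is thus at most

$$
\sum_{j\ge2}\frac{(2\alpha jm)^j}{j!}\le\sum_{j\ge2}(2e\alpha m)^j\le2(2e\alpha m)^2=O\{\alpha\log(1/\alpha)\}.
$$

Together with (4), this proves part (a). ∎

### A.2 Lower bound

Put $a=\alpha w_0$ and $\xi_k=G(X_{(k)};M)$. Then $\xi_1<\dots<\xi_n$ are uniform order statistics, and $\xi_{n+1}=1$. By the representation of Rényi (1953), the ratios $R_k=\xi_k/\xi_{k+1}$ are independent, with $\Pr(R_k\le u)=u^k$ for $u\in[0,1]$.

Let $K$ be the first $k$ with $R_k>1-a$, or zero if there is none. For $k\le n$,

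$$
\Pr(1\le K\le k)=1-(1-a)^{k(k+1)/2}.
$$

Fix $k$ and let $n\to\infty$, so that $X_{(k)}\to\infty$ in probability. Since $\Pr(Y<0\mid |Y|=x)=(1+e^{2Mx})^{-1}$, the unit $i$ of rank $k$ has $Y_i>0$ with probability tending to one. In that case (2) gives

$$
1-U_{ik}=R_k\,\frac{\Phi(M-X_{(k)})}{G(X_{(k)};M)}=R_k\{1-o_p(1)\}.
$$

The law of $R_k$ is continuous and free of $n$, and unit $i$ is missed whenever $U_{ik}<a$. Hence $\Pr(K=k,\,V_k=0)\to0$. Fatou's lemma and summation by parts give

$$
\liminf_{n\to\infty}\mathrm{FCR}\ge\sum_{k\ge1}\frac{(1-a)^{k(k-1)/2}-(1-a)^{k(k+1)/2}}{k}=\Psi(a),
$$

which is part (b).

The first expression in part (c) follows from (a) and from (b) with $w\equiv1$. The $k$th term of $\Psi(\alpha)$ is at most $\min(\alpha/2,k^{-2})$. Dominated convergence with $x=k\alpha^{1/2}$ therefore gives

$$
\alpha^{-1/2}\Psi(\alpha)\to\int_0^\infty\frac{1-e^{-x^2/2}}{x^2}\,dx=\int_0^\infty e^{-x^2/2}\,dx=(\pi/2)^{1/2}.\qquad∎
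$$

## Appendix B. Proof of Theorem 3

We use the leave-one-out argument of Benjamini and Yekutieli (2005). Condition on $Y_{-i}$, with $k=K_i\ge1$. The event $\{r_i\le k\}$ says that $X_i$ exceeds the $k$th largest of the other magnitudes, taken as zero if $k=n$. On this event, that magnitude is $T_k$. Thus

$$
\Pr(r_i\le k,\ \theta_i\notin C_{ik}\mid Y_{-i})=\alpha\Pr(r_i\le k\mid Y_{-i}).
$$

A selected unit has $r_i\le K=K_i$. So for every $m$,

$$
E\Bigl\{\frac{V_K}{K}\mathbf 1(1\le K\le m)\Bigr\}\le\alpha\,E\sum_{i:\ r_i\le K_i\le m}\frac1{K_i}. \tag{5}
$$

### B.1 Simple rules

The sum in (5) is at most $\sum_{r\le m}1/r\le1+\log m$. For $\alpha\le1/2$, Chernoff's bound gives $\Pr(W_k>4\alpha k)\le e^{-2\alpha k/3}$. With $m=\lceil3\alpha^{-1}\log(1/\alpha)\rceil$, the event $\{K>m\}$ contributes at most

$$
4\alpha+\sum_{k>m}e^{-2\alpha k/3}\le4\alpha+\frac{3}{2\alpha}e^{-2\alpha m/3}\le6\alpha .
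$$

Hence $\mathrm{FCR}\le\alpha(\log m+7)=\{1+o(1)\}\alpha\log(1/\alpha)$.

For the lower bound, take $w\equiv0$, $\theta_i=(n+1-i)L$, and the step-up rule with $c_k=\theta_k+z_\alpha$. Let $L\to\infty$ with $n$ fixed. With probability tending to one, $Y_i>0$ and $r_i=i$ for all $i$. By (2), $U_{ik}-\Phi(Y_i-\theta_i)\to0$ in probability for $i\le k$.

In the limit, $K$ is the largest $k$ with $Y_k-\theta_k\ge z_\alpha$, and unit $K$ is missed. Therefore

$$
\liminf_{L\to\infty}\mathrm{FCR}\ge\sum_{k=1}^n\frac{\alpha(1-\alpha)^{n-k}}{k}\ge\alpha(1-n\alpha)\log n .
$$

Taking $n=\lfloor\{\alpha\log(1/\alpha)\}^{-1}\rfloor$ proves part (a). ∎

### B.2 The Benjamini–Hochberg rule

Put $u_i=np_i/q$ and $N(s)=\#\{i:u_i\le s\}$, so that $K=\max\{k:N(k)\ge k\}$. For $1\le l<n$ define

$$
H_l=\{K\le l,\ N(l+1)=l\},\qquad Z_l=\sum_{j=1}^{l}\frac{\mathbf 1(H_j)}{j+1},
$$

with $Z_0=0$. We apply (5) with $m=n$.

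The selected units contribute $\mathbf 1(K>0)$ to the sum. Consider an unselected unit with $r_i\le K_i$. If $r_i<K_i$, setting $p_i=0$ would leave the $K_i$th smallest p-value unchanged. Then $K\ge K_i$ and $i$ would be selected. Hence $r_i=K_i=l+1$ for some $l\ge K$.

If $l=0$, then $K=0$ and the contribution is one. If $l\ge1$, the $(l+1)$th smallest p-value after setting $p_i=0$ is $p_{(l)}$. So $N(l+1)\ge l$, and since $K\le l$, the event $H_l$ occurs. It follows that

$$
\mathrm{FCR}\le\alpha(1+EZ_{n-1}). \tag{6}
$$

Let $\mathcal G_l$ be generated by the variables $\max(u_i,l+1)$. These σ-fields increase as $l$ decreases, and $H_l\in\mathcal G_l$. The density of $p_i$ at $p$ is $e^{-\theta_i^2/2}\cosh(\theta_iz_{p/2})$, which is nonincreasing. Given $\mathcal G_l$, on $H_l$, the $l$ unrevealed values $u_i$ are therefore independent with nonincreasing densities on $(0,l+1)$.

Each of these values lies in the last cell $(l,l+1)$ with probability at most $1/(l+1)$. With probability at least $\{l/(l+1)\}^l\ge1/e$, none does. In that case $K=l$, and no $H_j$ with $j<l$ occurs. Thus $\Pr(H_l)\le e\Pr(K=l)$, and (6) gives the second bound in part (b).

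For the first bound, we show by induction that $E(Z_l\mid\mathcal G_l)\le5/9$ on $H_l$. For $l=1$ the value is $1/2$. For $l>1$, decompose according to the largest $j<l$ for which $H_j$ occurs. The event that this index equals $j$ belongs to $\mathcal G_j$, so the induction hypothesis applies to it.

For $l=2$ and $l=3$, each probability used below is nondecreasing in every last-cell probability over the range $[0,1/(l+1)]$. It is therefore largest for uniform densities.

- If $l=2$, then $j=1$ requires exactly one of two values in the last cell. This has probability at most $4/9$, giving the bound $\frac13+\frac49\cdot\frac12=\frac59$.
- If $l=3$, then $j=2$ requires exactly one of three values in the last cell, and $j=1$ requires exactly two. The probabilities are at most $27/64$ and $9/64$, giving $\frac14+\frac{27}{64}\cdot\frac59+\frac9{64}\cdot\frac12=\frac{71}{128}<\frac59$.
- If $l\ge4$, the bound is $\frac15+(1-e^{-1})\frac59<\frac59$.

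Decomposing according to the largest $l$ for which $H_l$ occurs gives $EZ_{n-1}\le5/9$. By (6), $\mathrm{FCR}\le14\alpha/9$.

For the lower bound, take $n=2$, $\theta_2=0$ and $w\equiv1/2$, and let $\theta_1\to\infty$. In the limit, unit 1 is always selected and is missed with probability $\alpha$, independently of $p_2$. Unit 2 is selected when $p_2\le q$, and is then missed when $p_2<\alpha$. For $q\ge\alpha$, the FCR tends to

$$
(1-q)\alpha+q\alpha/2+\alpha/2=(3-q)\alpha/2.\qquad∎
$$

## Appendix C. Proofs for conditional coverage

### C.1 Proposition 1

We first bound $EK$, whose exact value is due to Finner and Roters (2002). Fix $j$ units, and let $K'$ be the BH count after their p-values are set to zero. All $j$ are selected exactly when their p-values are at most $qK'/n$, and then $K=K'$.

Write $(k)_j=k(k-1)\cdots(k-j+1)$. Summing over ordered $j$-tuples gives

$$
E\{(K)_jK^{-j}\mathbf 1(K>0)\}=(n)_j(q/n)^j\le q^j .
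$$

The identity $\sum_{j\ge1}j(k)_jk^{-j}=k$ follows by telescoping. Hence $EK\le\sum_jjq^j$, and by symmetry

$$
\Pr(1\in I_K)\le \frac{q}{n(1-q)^2}. \tag{7}
$$

Now condition on $Y_{-1}$, and put $P=\min_{j\ge2}p_j$ and $w=w_{1K_1}(0)$. If $p_1\le q/n$, then unit 1 is selected, $K=K_1$, and $p_{(K+1)}\ge P$. By (2) and its mirror image, the unit is then missed if $Y_1<0$ and $p_1<2\alpha wP$, or if $Y_1>0$ and $p_1<2\alpha(1-w)P$. The conditional probability that it is selected and missed is thus at least

$$
\tfrac12\min(q/n,\,2\alpha wP)+\tfrac12\min\{q/n,\,2\alpha(1-w)P\}\ \ge\ \min(c/n,\,\alpha P).
$$

Here $c=q/2$ in general, and $c=q$ when $w=1/2$. Finally,

$$
E\min(c/n,\alpha P)=\alpha\int_0^{c/(n\alpha)}(1-x)_+^{n-1}\,dx\ge\frac\alpha n\,(1-e^{-c/\alpha}).
$$

Dividing by the bound (7) completes the proof. ∎

### C.2 Theorem 1

Let $q(s)=2n\Phi(-s)$, and take $s_0>0$ with $q_1=q(s_0)<q_0$. Let $B$ be the event that $p_j>q_1$ for all $j\ge2$, so that $\Pr(B)\ge1-nq_1$.

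Fix $\vartheta\ge1$ and $s\ge s_0$, and run BH at level $q=q(s)$ under $\theta=(\vartheta,0,\dots,0)$. If unit 1 is selected, then either $X_1\ge s$, or both $p_1$ and some other p-value are at most $q$. The distribution function of $p_1$ is concave, so $\Pr(p_1\le q)\le nG(s;\vartheta)$. Also $G(s;\vartheta)\le(1+e^{-2\vartheta s})\Phi(\vartheta-s)$. Therefore

$$
\Pr(1\in I_K)\le\kappa\,\Phi(\vartheta-s),\qquad\kappa=(1+n^2q_1)(1+e^{-2s_0}).
$$

On $B\cap\{Y_1>s\}$, the selected list is exactly $\{1\}$. Put $g(y)=\Pr[B,\ \vartheta\notin D\{(y,Y_{-1}),1\}]$. The coverage assumption implies

$$
\int_s^\infty g(y)\phi(y-\vartheta)\,dy\le\alpha\kappa\int_s^\infty\phi(y-\vartheta)\,dy\qquad(s\ge s_0). \tag{8}
$$

For $\mu>\vartheta$, the ratio $h(y)=\phi(y-\mu)/\phi(y-\vartheta)$ is increasing. For $y>s_0$,

$$
h(y)=h(s_0)+\int_{s_0}^\infty h'(s)\mathbf 1(y>s)\,ds.
$$

Combining the inequalities (8) with these nonnegative weights gives

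$$
\int_{s_0}^\infty g(y)\phi(y-\mu)\,dy\le\alpha\kappa\,\Phi(\mu-s_0).
$$

So under $\theta=(\mu,0,\dots,0)$, for every $\vartheta\in[1,\mu)$,

$$
\Pr\{r_1=1,\ \vartheta\in D(Y,1)\}\ge(1-nq_1-\alpha\kappa)\,\Phi(\mu-s_0).
$$

Integrate over $\vartheta$, as in Pratt (1961), and divide by $\mu$. Letting $\mu\to\infty$ and then $s_0\to\infty$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4

### D.1 Coverage

Put $a=\alpha_k$ and $\beta=\alpha-\varepsilon$. The two halves of $I_k$ are $\mathcal F_k$-measurable. By Lemma 1, given $\mathcal F_k$ and the other half, the number of misses in a half is binomial with success probability $a$. Thus $EV_k=ka$, and the Cauchy–Schwarz inequality gives

$$
Ee^{\lambda V_k}\le\exp\{ka(e^{2\lambda}-1)/2\}.
$$

We claim that $E(V_k/k-\beta)_+\le e^{-\ell_k}$. If $a=e^{-\ell_k}$, this follows from $EV_k=ka$. Otherwise $\beta^{1/2}-a^{1/2}=(\ell_k/k)^{1/2}$. Taking $\rho=(\beta/a)^{1/2}>1$ and $\lambda=\log\rho$ in Markov's inequality,

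$$
\Pr(V_k\ge k\beta)\le\exp\bigl[-ka\{\rho^2\log\rho-(\rho^2-1)/2\}\bigr]\le e^{-ka(\rho-1)^2}=e^{-\ell_k}.
$$

The second inequality follows by integrating $2x\log x\ge2(x-1)$ over $[1,\rho]$. Since $V_k/k\le1$, the claim holds. Hence

$$
E\Bigl(\max_kV_k/k\Bigr)\le\beta+\sum_ke^{-\ell_k}\le\alpha.\qquad∎
$$

### D.2 Length

Fix $k$, and put $t=T_k$ and $b=X_{(1)}+(2\ell_k)^{1/2}$. If $\vartheta>b$, then (2) gives, for every $j\in I_k$,

$$
F_t(Y_j;\vartheta)\le F_t(X_{(1)};\vartheta)\le\Phi(X_{(1)}-\vartheta)<e^{-\ell_k}/2\le\alpha_k/2 .
$$

So $w=1/2$ accepts no selected observation and is chosen by both halves. The case $\vartheta<-b$ is symmetric. Every $C_{ik}$ therefore lies in $[-b,b]$. This already proves the bound for $k=1$.

Let $k\ge2$, so that each half has at least $k/3$ members. The argument of Lemma 1, applied to the marginal law, shows that the selected observations are independent draws from $M_t$ given $\mathcal F_k$.

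For a sample of size $N$, the empirical distribution function has uniform error above $d$ with probability at most $2e^{-2Nd^2}$ (Massart, 1990). Take $d=\{9\ell_k/(2k)\}^{1/2}$. Since $\ell_k\ge\log2$, both halves have error at most $d$ except with probability $4e^{-3\ell_k}\le e^{-\ell_k}$. These exceptional probabilities sum to at most $\varepsilon$. Outside the exceptional events, each half estimates the $M_t$-probability of every interval to within $2d$.

Let $\gamma_\vartheta(a)$ be the least acceptance probability under $M_t$ among randomized level-$a$ tests of $F_t(\cdot\,;\vartheta)$. We use three properties of this quantity.

1. By Fubini's theorem, $\int\gamma_\vartheta(\alpha)\,d\vartheta\le L^\star(\Pi,t)$.
2. Running a level-$\alpha$ test with probability $\alpha_k/\alpha$, and accepting otherwise, shows that $\gamma_\vartheta(\alpha_k)\le\gamma_\vartheta(\alpha)+1-\alpha_k/\alpha$.
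3. We have $\gamma_\vartheta(\alpha_k)=\min_wM_t\{A_w(\vartheta)\}$. Indeed, the likelihood ratio on $\{|y|>t\}$ is proportional to $\int\phi(y-u)\,\Pi(du)/\phi(y-\vartheta)$. As a mixture of exponentials in $y$, this is strictly convex or constant. The Neyman–Pearson acceptance region may therefore be taken to be an interval.

The chosen spending function minimizes the acceptance frequency in the other half. The fraction of either half whose sets contain $\vartheta$ is consequently at most $\gamma_\vartheta(\alpha_k)+6d$. Integrating over $[-b,b]$ gives

$$
\frac1k\sum_{i\in I_k}|C_{ik}|\le L^\star(\Pi,t)+2b\,(6d+1-\alpha_k/\alpha).
$$

Finally, $6d\le13(\ell_k/k)^{1/2}$ and $\alpha-\alpha_k\le\varepsilon+2(\alpha\ell_k/k)^{1/2}$, which gives part (b). ∎
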